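# Preemptive LCFS and Priority Scheduling in the M/G/1 When Resume Overhead Grows with Time Away

Claude

*Autonomous unpublished manuscript*

## Abstract

A job that has been paused for a long time often costs more to resume than one paused briefly. We add this effect to the pause-and-resume overhead model of Ramakrishna, Peng, and Scully. After an absence of length $x$, a resume takes an extra $f(x)$ time units, where $f$ is nondecreasing and $f(x)/x\to\beta<\infty$.

Our main result concerns the M/G/1 under preemptive last-come first-served (PLCFS), with sizes and base overheads of finite mean. As the arrival rate approaches capacity, *utilization tends to exactly $1-\sqrt{\beta/(1+\beta)}$*, whatever the distributions and the shape of $f$. For $\beta>0$ there is thus no heavy-traffic regime. The queue is still stable at capacity, and at any higher rate some busy period never ends. Throughout the stable range, given enough input moments, response time then has a power-law tail with an explicit exponent.

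For purely proportional overhead, we find the stability regions of PLCFS and static priority explicitly. If sizes also have finite variance, we determine, up to constant factors, the probability of an endless PLCFS busy period just above capacity. In the same setting, charging for at most $\ell$ units of each absence raises capacity by only $\Theta(1/\ln^2\ell)$.

## 1 Introduction

Preemption lets a scheduler put urgent work first, but each interruption uses server time. Ramakrishna, Peng, and Scully [13] recently analyzed this cost in the M/G/1 under static priority. Their method rests on *locality*: a job's overhead is determined by what happens while that job holds the server. The load can then be computed one job at a time, and the queue is stable as long as that load is below 1.

Many overheads are not local. A cached working set is displaced gradually while other jobs run [15]. A suspended replica must replay the updates it missed. In both cases the cost of resuming depends on *how long the job was away*. What does this do to stability and response time?

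We show that it can remove heavy traffic altogether. Suppose a resume takes 1% of the preceding absence and there is no other overhead. Then PLCFS is stable only up to an original load of about $0.82$. At that point the server is still idle about 10% of the time. Adding pause costs or fixed resume costs, or changing the size distribution, can move the critical arrival rate. It does not change the 10%.

### 1.1 Challenges and New Techniques

Under locality, a busy period is a Galton–Watson tree. In our model, a job's resumes depend on its children's entire subtrees, and arrivals during those resumes become further children. Thus the number of children of a node depends on its descendants. The job joint distribution of [13] now depends on the busy period distribution that it was meant to determine.

We break this circle by following one job and replacing each arrival's subtree with a random *mark*. Two observations then meet at the same threshold.

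First, a very long absence is multiplied by a factor $m$ each time it moves one level up the tree. This factor depends only on $\beta$ and the utilization $\rho$, and stability forces $\rho m\le1$.

Second, truncating the marks gives an inequality that holds whether or not the queue is stable. It shows that stability cannot be lost while $\rho m<1$.

### 1.2 Contributions and Outline

Section 2 gives the model, in which $f$ is nondecreasing with finite asymptotic slope $\beta$ and all inputs have finite mean. We then:

- Find the utilization of PLCFS at capacity, and show that PLCFS is the hardest policy to stabilize in a class containing static priority and SRPT (Section 3).
- Find the tail exponents of the PLCFS busy period and response time for $\beta>0$, under a moment condition (Section 4).
- For proportional overhead, derive the stability regions of PLCFS and static priority (Section 5.1).
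- For PLCFS with proportional overhead and finite-variance sizes, quantify how rare collapse is just above capacity (Section 5.2) and how much a cap on overhead helps (Section 6).

### 1.3 Prior Work

**Queues with preemption overhead.** The closest work is [13], from which we take the pause and resume rules, overhead chains, and busy period trees. Goerg [9] treats SRPT with overhead, and Schrage [14] treats priority queues with setups after interruptions. Asmussen and Glynn [2] characterize stability of preempt-repeat LCFS. Ni and Tripathi [12] let overhead depend on attained service. None of these overheads depends on the length of the absence.

**Delay-dependent service.** Service times that grow with delay have been studied for batches of deteriorating jobs [6] and for FCFS queues [17]. Those models have no nested interruptions, which drive our results.

**Branching processes with killing.** Similar phase transitions occur in two related models. One is the birth-and-assassination process [1], which arose from a queue with precedence constraints [16]. The other is chase-escape on trees [11]. Bordenave [4, 5] showed that these have power-law progeny, finite mean progeny at criticality, and exponentially small survival probability just above it.

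Our PLCFS capacity under proportional overhead equals the chase-escape threshold $2d-1-2\sqrt{d(d-1)}$ at $d=1+\beta$. The tail exponents differ, and we know of no reduction between the models.

Sections 5.2 and 6 use the idea of following a linearized equation for half an oscillation. This idea and the $1/\ln^2$ correction go back to Brunet and Derrida [7]. See [3, 5, 8] for rigorous survival estimates in other models. Our equation for the tail exponent has the form familiar from linear recursions on trees [10]. Our proofs do not rely on results from these papers.

## 2 System Model

Jobs arrive to one server as a Poisson process of rate $\lambda$. They are i.i.d., with *original size* $S>0$ and possibly a class label. The *original load* is $\sigma=\lambda\mathbb E[S]$.

A *list policy* keeps jobs in a priority list. It inserts each arrival at a position that may depend on that job and on the history of the current busy period, and it never reorders the list. Examples are static priority, SRPT on remaining original size, and PLCFS, which inserts every arrival at the head.

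### 2.1 Preemption Overhead

The following rules are those of [13].

- An arrival inserted ahead of a job in original service preempts that job and starts a *pause*.
- When a pause or a job completes, the server turns to the head of the list. A job never served before starts at once. A previously paused job needs a *resume*.
- Pauses and resumes cannot be interrupted. A resume *fails* if an arrival is inserted ahead of the job during it, and another pause follows. Otherwise original service continues, with progress retained.

A pause and the same job's next resume form a *link*. The links between a preemption and the return to original service form an *overhead chain*.

We make one change. The *absence* of a link is the time from the end of its pause to the start of its resume. A pause lasts $C$, and a resume after an absence $x$ lasts
$$D+f(x).$$
Each link uses fresh independent copies of $C\ge0$ and $D\ge0$.

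**Standing assumptions.** The variables $S,C,D$ have finite means. The function $f:[0,\infty)\to[0,\infty)$ is nondecreasing, and $f(x)/x\to\beta\in[0,\infty)$. Hence for each $\delta>0$ there is $K_\delta$ with
$$|f(x)-\beta x|\le\delta x+K_\delta\qquad\text{for all }x\ge0.\tag{1}$$

Taking $f=0$ gives the model of [13] with class-independent overheads. *Proportional overhead* means $C=D=0$ and $f(x)=\beta x$ with $\beta>0$.

### 2.2 Load and Notation

The policy is PLCFS unless we say otherwise. Let $B\in(0,\infty]$ be the length of a busy period. The queue is *stable* if $\mathbb E[B]<\infty$. Define
$$y=\lambda\mathbb E[B],\qquad y_t=\lambda\mathbb E[B\wedge t].$$
A stable queue has *utilization* $\rho=y/(1+y)$, the fraction of time spent on original work or overhead. Its steady-state response time is $T$.

We write $\widetilde V(\theta)=\mathbb E[e^{-\theta V};V<\infty]$. The letter $K$ denotes a finite constant that may change between uses.

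## 3 Stability and the Utilization Ceiling

This section proves our main result.

**Theorem 3.1.** *Under PLCFS there is $\lambda^*\in(0,1/\mathbb E[S]]$ such that the queue is stable for $\lambda<\lambda^*$ and unstable for $\lambda>\lambda^*$.*

*(a) As $\lambda$ increases from $0$ to $\lambda^*$, utilization increases continuously and strictly from $0$ to*
$$\rho^*=1-\sqrt{\frac{\beta}{1+\beta}}.$$

*(b) If $\beta>0$, the queue is stable at $\lambda^*$ with utilization $\rho^*$, and $\mathbb P(B=\infty)>0$ for every $\lambda>\lambda^*$.*

*(c) Every list policy is stable whenever PLCFS is.*

Section 3.1 compares policies, and Section 3.2 reduces a busy period to a single job. Section 3.3 studies that job's overhead chains. Section 3.4 combines these pieces.

### 3.1 Comparing List Policies

**Lemma 3.2.** *Consider any list policy, with arrival rate $\lambda'\le\lambda$ and with $f$ replaced by some $f_0$ with $0\le f_0\le f$. Its busy period is stochastically at most the PLCFS busy period for $\lambda$ and $f$.*

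The proof, in Appendix A, couples the two busy period trees link by link.

### 3.2 Marked Jobs

**Definition 3.3.** Fix a rate $\lambda$ and a distribution $V$ on $(0,\infty]$, and put $v=\lambda\mathbb E[V]$. The *marked job* is a job of size $S$ followed in its *own time*, a clock that runs only during its original service, pauses, and resumes.

Arrivals are Poisson of rate $\lambda$ in own time. They all outrank the job and carry i.i.d. marks $V_1,V_2,\dots$ distributed as $V$. The absence after a pause is the sum of the marks that have arrived and were not counted in an earlier absence. We write:

- $R$ for the own time at completion, $A$ for the number of arrivals by then, and $L$ for the number of links;
- $Y(u)$ for the sum of the marks in $[0,u]$, and $Y=Y(R)$ for the total absence;
- $H=R+Y$ for the *residence time*, which is infinite if an infinite mark arrives or the job never completes;
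- $W=R-\beta Y$ for the own time left after removing the proportional part of the overhead.

Reveal $S$ and all copies of $C$ and $D$ at time $0$. Then $R$ is a stopping time of the marked arrival process. If $v$ and $\mathbb E[R]$ are finite, Wald's identity gives $\mathbb E[Y]=v\mathbb E[R]$, and
$$\mathbb E[A]=\lambda\mathbb E[R],\qquad \mathbb E[H]=(1+v)\mathbb E[R],\qquad \mathbb E[W]=(1-\beta v)\mathbb E[R].\tag{2}$$

**Lemma 3.4.** *If $V\stackrel d=B$, then $H\stackrel d=B$. If $V\stackrel d=B\wedge t$, then $H\wedge t\stackrel d=V$.*

*Proof.* Under PLCFS, a job is the newest one present both when it first enters service and when it completes. Between these moments only it and later arrivals are served. This interval is therefore distributed as $B$, independently of the past.

When a pause of the busy period's first job ends, the jobs ahead of it are unstarted. They are cleared one at a time, each taking an independent copy of $B$. These copies are the marks, which proves the first claim.

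For the second claim, truncate the same marks at $t$. The two marked jobs agree until a mark larger than $t$ arrives. If one does, both residence times are at least $t$. ∎

Define
$$G(v)=\frac{v(1-\beta v)}{1+v}.$$
For a stable queue, Lemma 3.4 and (2) give
$$\mathbb E[A]=\lambda\mathbb E[R]=\rho,\qquad \lambda\mathbb E[W]=G(y)\qquad\text{when }V\stackrel d=B.\tag{3}$$

We have $G'(v)=(1-2\beta v-\beta v^2)/(1+v)^2$. So $G$ increases strictly up to
$$y^*=\sqrt{1+1/\beta}-1=\frac{\rho^*}{1-\rho^*},$$
where $y^*=\infty$ if $\beta=0$. Note that $\beta v<1$ whenever $v<y^*$.

### 3.3 Overhead Chains

After a long absence $x$, the resume lasts about $\beta x$. It almost certainly fails, and the next absence is about $\beta vx$. Chains therefore contract when $\beta v<1$.

To state this precisely, number the job's links in order and put
$$W_\delta=S+\sum_{j=1}^L(C_j+D_j+K_\delta).$$
By (1),
$$|W|\le W_\delta+\delta Y,\qquad u\le W_\delta+(\beta+\delta)Y(u)\quad\text{for }u\le R.\tag{4}$$
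The second bound holds because every resume begun by own time $u$ follows an absence made of marks that arrived by $u$.

**Lemma 3.5.** *Fix finite $\bar\lambda,\bar v$ with $\beta\bar v<1$. Consider all marked jobs with $\lambda\le\bar\lambda$ and $v\le\bar v$.*

*(a) $\mathbb E[R]$ is bounded over this family.*

*(b) If, within the family, $\lambda_n\to\lambda>0$ and $V^{(n)}\to V$ in total variation, then $\mathbb E[W^{(n)}]\to\mathbb E[W]$.*

*(c) If $1<p<\kappa$ and $\mathbb E[(S+C+D)^\kappa]<\infty$, then for fixed $\lambda$ and $\delta$, $\mathbb E[W_\delta^p]$ is bounded over the family.*

The proof is in Appendix B.

For truncated marks, Lemma 3.4 gives $\lambda\mathbb E[H]\ge y_t$. With part (a) and (2), this yields an inequality that does not assume stability:
$$\lambda\mathbb E[W]\ge G(y_t)\qquad\text{when }V\stackrel d=B\wedge t\text{ and }\beta y_t<1.\tag{5}$$

We also need to know that chains do not contract too quickly.

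**Lemma 3.6.** *Let $\beta>0$, let $V$ be finite almost surely, and let $0<\gamma<\beta v$, where $v=\infty$ is allowed. Condition on the history up to an absence of length at least $x$. With probability at least $1-K/x$, the following resume fails and the next absence is at least $\gamma x$. Here $K$ does not depend on $x$ or the history.*

*Proof.* Choose $b<\beta$ and $t$ with $b\lambda\mathbb E[V\wedge t]>\gamma$. For large $x$, the resume lasts at least $bx$. Sum the marks arriving in its first $bx$ time units, each truncated at $t$. The sum has mean $b\lambda\mathbb E[V\wedge t]\,x$ and variance at most $b\lambda t^2x$. Apply Chebyshev's inequality, and enlarge $K$ to cover small $x$. ∎

Adding up the absences and resumes along a chain suggests the *amplification factor*
$$m=(1+\beta)\sum_{j\ge0}(\beta y)^j.$$
Note that $B$ is unbounded, because any number of jobs can arrive during the first job's original service.

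**Lemma 3.7.** *If $\beta>0$ and the queue is stable, then for every $m'\in(1,m)$,*
$$\liminf_{t\to\infty}\frac{\mathbb P(B>m't)}{\mathbb P(B>t)}\ge\rho.$$

*Proof.* Take $V\stackrel d=B$. The probability that one of the job's marks exceeds $t$ is
$$\mathbb P(B>t)\sum_{i\ge1}\mathbb P(A\ge i,\ V_1,\dots,V_{i-1}\le t).$$
By monotone convergence and (3), the sum tends to $\mathbb E[A]=\rho$.

Any such mark produces an absence longer than $t$. Fix $\gamma\in(0,\beta y)$ and $J$ with $(1+\beta)\sum_{j=0}^J\gamma^j>m'$. Apply Lemma 3.6 $J$ times, starting from the first absence longer than $t$. With conditional probability $1-O(1/t)$,
$$H\ge\sum_{j=0}^J\big(\gamma^jt+f(\gamma^jt)\big).$$
The right side exceeds $m't$ for large $t$, and $H\stackrel d=B$. ∎

### 3.4 Proof of the Main Result

*Proof of Theorem 3.1.* Part (c) follows from Lemma 3.2. For the rest, regard $y$ and $y_t$ as functions of $\lambda$.

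*Step 1: if $y<\infty$, then $y\le y^*$.* We may assume $\beta>0$. Suppose $\rho m>1$, and choose $m'<m$ with $\rho m'>1$. By Lemma 3.7, $t\,\mathbb P(B>t)$ increases along $t=t_0(m')^j$ for large $t_0$. This contradicts $\mathbb E[B]<\infty$.

Hence $\rho m\le1$. In particular $\beta y<1$, and
$$m=\frac{1+\beta}{1-\beta y}.$$
The inequality $\rho m\le1$ now reads $\beta y^2+2\beta y\le1$, which is $y\le y^*$.

*Step 2: monotonicity and left continuity.* By Lemma 3.2, $y$ is nondecreasing, and strictly increasing where finite. Arrival processes of rates $\lambda$ and $\lambda'$ can be coupled to agree on $[0,t]$ with probability $e^{-|\lambda-\lambda'|t}$. So $y_t$ is continuous in $\lambda$. Thus $y=\sup_ty_t$ is lower semicontinuous, and hence left-continuous.

*Step 3: $y(\lambda)\to0$ as $\lambda\to0$.* Fix $v\in(0,y^*)$. If $\lambda\le1$ and $y(\lambda)>v$, choose $t$ with $y_t(\lambda)=v$. Then (5) and Lemma 3.5(a) give
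$$0<G(v)\le\lambda\mathbb E[W]\le\lambda\mathbb E[R]\le K\lambda.$$
This is impossible for small $\lambda$.

*Step 4: $y$ is right-continuous wherever $y<y^*$.* Otherwise there are $\lambda_n\downarrow\lambda$ and $v$ with $y(\lambda)<v<y^*$ and $y(\lambda_n)>v$. Choose $t_n$ with $y_{t_n}(\lambda_n)=v$. For fixed $t$ we have $y_t(\lambda_n)\to y_t(\lambda)<v$, so $t_n\to\infty$.

Let $V^{(n)}$ be the rate-$\lambda_n$ busy period truncated at $t_n$. The rate-$\lambda$ busy period is finite almost surely, so the coupling of Step 2 shows that $V^{(n)}$ converges to it in total variation. By (5), Lemma 3.5(b), and (3),
$$G(v)\le\lambda_n\mathbb E[W^{(n)}]\longrightarrow\lambda\mathbb E[W]=G(y(\lambda)).$$
This contradicts the strict monotonicity of $G$ below $y^*$.

*Step 5: the critical rate.* Let $\lambda^*=\sup\{\lambda:y(\lambda)<\infty\}$. It is positive by Step 3. It is at most $1/\mathbb E[S]$, since stability implies $\sigma\le\rho<1$.

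Steps 1 and 2 give $y(\lambda^*)\le y^*$. If the inequality were strict, Step 4 would give stability above $\lambda^*$. So $y(\lambda^*)=y^*$. Below $\lambda^*$ we have $y<y^*$, so $y$ is continuous there. This proves (a) and the first claim of (b).

*Step 6: endless busy periods.* Let $\beta>0$ and $\lambda>\lambda^*$, and suppose $B<\infty$ almost surely. For $V\stackrel d=B$ we have $v=\infty$, so Lemma 3.6 applies with $\gamma=2$.

For any $x$, the job has an absence of at least $x$ with positive probability. That chain then continues forever with probability at least $1-\sum_{j\ge0}K/(2^jx)$, which is positive for large $x$. So $\mathbb P(H=\infty)>0$, contradicting $H\stackrel d=B$. ∎

## 4 Busy Period and Response Time Tails

The amplification that creates the ceiling also creates heavy tails, even when $S$, $C$, and $D$ are bounded.

**Theorem 4.1.** *Let $\beta>0$, and let PLCFS be stable with utilization $\rho$. Put*
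$$\kappa=\frac{\ln(1/\rho)}{\ln m}\ge1,\qquad\text{where }m=\frac{(1+\beta)(1-\rho)}{1-(1+\beta)\rho}.$$
*If $\mathbb E[(S+C+D)^\kappa]<\infty$, then as $t\to\infty$,*
$$\mathbb P(B>t)=t^{-\kappa+o(1)},\qquad \mathbb P(T>t)=t^{1-\kappa+o(1)}.$$

The exponent depends only on $\rho$ and $\beta$. It decreases from $\infty$ to $1$ as $\rho$ increases to $\rho^*$. Mean response time is infinite once $\kappa<2$, which happens strictly below capacity.

Lemma 3.7 will supply the lower bound for $B$, so we begin with the upper bound.

### 4.1 Moments of the Busy Period

**Lemma 4.2.** *Under the assumptions of Theorem 4.1, $\mathbb E[B^p]<\infty$ for $1<p<\kappa$.*

*Proof.* Suppose $\mathbb E[B^p]=\infty$. Since $\rho m^p<1$, we can fix $\delta>0$ such that, with $b=\beta+\delta$ and $m_\delta=(1+b)/(1-by)$,
$$by<1,\qquad(1+\delta)^2\rho\,m_\delta^p<1.$$

Use marks $V\stackrel d=B\wedge t$. All $o(1)$ terms below refer to $t\to\infty$. Lemma 3.5(b), (2), and (3) give $\lambda\mathbb E[R]\to\rho$. In particular, $\mathbb E[H]$ stays bounded.

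Define
$$Z(u)=Y(u)-y_tu,\qquad\tau=R\wedge n,\qquad\widehat H=\tau+Y(\tau).$$
All moments of $\widehat H$ are finite, and the estimates below are uniform in $n$. By (4),
$$Y(\tau)\le|Z(\tau)|+y\big(W_\delta+bY(\tau)\big),\qquad\widehat H\le W_\delta+(1+b)Y(\tau).$$
Therefore $\widehat H\le m_\delta|Z(\tau)|+KW_\delta$. With Lemma 3.5(c), this gives
$$\mathbb E[\widehat H^p]\le(1+\delta)m_\delta^p\,\mathbb E|Z(\tau)|^p+K.\tag{6}$$

Put $\alpha=\min\{2,(p+1)/2\}\in(1,p)$. For real $z$ and $x\ge0$,
$$|z+x|^p-|z|^p-p\operatorname{sgn}(z)|z|^{p-1}x\le(1+\delta)x^p+K|z|^{p-\alpha}x^\alpha.$$
To see this, scale to $x=1$. The left side is then continuous, equals $1$ at $z=0$, and is $O(|z|^{p-2})$ at infinity.

Apply Dynkin's formula to the compensated compound Poisson process $Z$. Since $\tau\le\widehat H$ and $|Z(u)|\le(1+y)\widehat H$ for $u\le\tau$, we obtain
$$\mathbb E|Z(\tau)|^p\le(1+\delta)\lambda\mathbb E[R]\,\mathbb E[V^p]+K\,\mathbb E[V^\alpha]\,\mathbb E[\widehat H^{p+1-\alpha}].\tag{7}$$

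We show that the last term is of lower order. Let $\vartheta=(\alpha-1)/(p-1)\in(0,1)$. For any $x>0$, Hölder's inequality gives
$$\mathbb E[V^\alpha]\le x^\alpha+\mathbb E[B;B>x]^{1-\vartheta}\,\mathbb E[V^p]^\vartheta,\qquad\mathbb E[\widehat H^{p+1-\alpha}]\le\mathbb E[H]^\vartheta\,\mathbb E[\widehat H^p]^{1-\vartheta}.$$
Since $\mathbb E[B]<\infty$ and $\mathbb E[V^p]\to\infty$, the first bound gives $\mathbb E[V^\alpha]=o(\mathbb E[V^p]^\vartheta)$. So the last term of (7) is at most $o(1)\big(\mathbb E[V^p]+\mathbb E[\widehat H^p]\big)$.

Substitute into (6), move the $\mathbb E[\widehat H^p]$ term to the left, and let $n\to\infty$:
$$(1-o(1))\,\mathbb E[H^p]\le\big((1+\delta)^2\rho\,m_\delta^p+o(1)\big)\mathbb E[V^p]+K.$$
But Lemma 3.4 gives $\mathbb E[H^p]\ge\mathbb E[V^p]\to\infty$, a contradiction. ∎

### 4.2 Proof of the Tail Theorem

*Proof of Theorem 4.1.* Fix $m'\in(1,m)$ and $\rho'\in(0,\rho)$. For large $t_0$, Lemma 3.7 gives
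$$\mathbb P(B>(m')^jt_0)\ge(\rho')^j\,\mathbb P(B>t_0)\qquad\text{for all }j\ge0.$$
Hence $\mathbb P(B>t)\ge t^{-\kappa+o(1)}$. The upper bound follows from Markov's inequality, using Lemma 4.2 if $\kappa>1$ and stability if $\kappa=1$.

Let $N$ be the number of jobs in a busy period, so $\mathbb E[N]=1+y$. By renewal-reward, $\mathbb E[N]\,\mathbb P(T>t)$ is the mean number of jobs per busy period whose response time exceeds $t$.

For the lower bound, the first job has an absence longer than $3t/\beta$ with probability at least $(1-\widetilde S(\lambda))\,\mathbb P(B>3t/\beta)$. For large $t$, its next resume then lasts at least $2t$. On average $\lambda t$ jobs arrive in the first $t$ units of that resume, and each has response time above $t$. Thus $\mathbb P(T>t)\ge t^{1-\kappa+o(1)}$.

The upper bound is trivial if $\kappa=1$. Otherwise take $1<p<\kappa$. Since
$$\mathbb P(N>1+2\lambda s)\le\mathbb P(B>s)+\mathbb P(\mathrm{Poisson}(\lambda s)>2\lambda s),$$
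we have $\mathbb E[N^p]<\infty$. Hölder's inequality then gives $\mathbb P(T>t)\le\mathbb E[N;B>t]=O(t^{1-p})$. ∎

## 5 Proportional Overhead

Throughout this section, $C=D=0$ and $f(x)=\beta x$ with $\beta>0$. We first compute stability regions, and then look just beyond the PLCFS boundary.

### 5.1 Stability Regions

**Corollary 5.1.** *Under proportional overhead, PLCFS is stable if and only if*
$$\sigma\le\sigma^*=\big(\sqrt{1+\beta}-\sqrt\beta\big)^2.$$
*This is also the exact condition for all list policies to be stable.*

*Proof.* Here $W=S$, so (3) reads $\sigma=G(y)$. At $\lambda^*$ we have $y=y^*$, and $G(y^*)=\beta(y^*)^2=\sigma^*$. Apply Theorem 3.1. ∎

Static priority does better. Let class $k\in\{1,\dots,n\}$ have arrival rate $\lambda_k$, size $S_k$, and original load $\sigma_k>0$. Lower indices have priority, and each class is served FCFS. Put
$$\phi(r)=\frac{1-(1+\beta)r}{1-r},\qquad\bar r=\frac1{1+\beta},\qquad\bar\sigma=\int_0^{\bar r}\phi(r)\,dr=1-\beta\ln\Big(1+\frac1\beta\Big).$$

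**Theorem 5.2.** *Under proportional overhead, static priority is stable if and only if the recursion*
$$r_0=0,\qquad r_k=r_{k-1}+\frac{\sigma_k}{\phi(r_{k-1})}$$
*gives $r_1,\dots,r_{n-1}<\bar r$ and $r_n<1$. Its utilization is then $r_n$.*

*In particular, $\sigma\le\bar\sigma$ is sufficient for stability, and $\sigma\le\bar\sigma+\sqrt{\sigma_{\max}}+\sigma_{\max}$ is necessary, where $\sigma_{\max}=\max_k\sigma_k$.*

*Proof.* Consider the system with only classes $1,\dots,k$. Let $y^{(k)}$ be its arrival rate times its mean busy period, with $y^{(0)}=0$.

When a class $k$ job starts, no job of a better class is present. Until it completes, only it and better classes are served. So its residence time has a fixed distribution, with mean $h_k$, and is unaffected by class $k$ arrivals. This is the superjob viewpoint of [13].

Starting from any set of unstarted jobs, the system first clears the better classes. It then runs class $k$ residence times back to back. This is an ordinary M/G/1 busy period with initial work. If there are initially $n_k$ class $k$ jobs, its mean is
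$$\frac{(\text{mean time to clear the better classes})+n_kh_k}{1-\lambda_kh_k}$$
when $\lambda_kh_k<1$, and infinite otherwise. By induction, mean clearing times are additive over the initial jobs, and
$$1+y^{(k)}=\frac{1+y^{(k-1)}}{1-\lambda_kh_k}.$$

By additivity, each unit of a class $k$ job's own time causes a mean absence of $y^{(k-1)}$. This in turn causes mean resume time $\beta y^{(k-1)}$. Summing over successive links gives
$$h_k=\mathbb E[S_k]\,(1+y^{(k-1)})\sum_{j\ge0}(\beta y^{(k-1)})^j.$$
Thus $y^{(k)}<\infty$ exactly when $\beta y^{(k-1)}<1$ and $\lambda_kh_k<1$. Substituting $r_k=y^{(k)}/(1+y^{(k)})$ gives the recursion and its conditions.

For the last claims, write $\sigma_k=\phi(r_{k-1})(r_k-r_{k-1})$. Partial sums of the $\sigma_k$ are thus left Riemann sums of the strictly decreasing function $\phi$. If some $r_k$ reaches $\bar r$, the sum up to the first such $k$ exceeds $\bar\sigma$. This proves sufficiency.

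Conversely, suppose the queue is stable. On $[0,\bar r]$ we have $\phi(r)\ge\bar r-r$, so $(r_k-r_{k-1})^2\le\sigma_k$ for $k<n$. The Riemann sum $\sigma-\sigma_n$ therefore has mesh at most $\sqrt{\sigma_{\max}}$. Since $\phi$ has total variation $1$ on $[0,\bar r]$, this sum is at most $\bar\sigma+\sqrt{\sigma_{\max}}$. ∎

For small $\beta$, finely divided static priorities lose about $\beta\ln(1/\beta)$ of the server's capacity. PLCFS loses about $2\sqrt\beta$.

### 5.2 Just Above Capacity

We return to PLCFS. Let $q=\mathbb P(B=\infty)$. Above capacity, the queue completes $(1-q)/q$ busy periods on average before one that never ends. This number can be very large, so an unstable queue can look stable for a long time.

**Theorem 5.3.** *Assume proportional overhead and $\mathbb E[S^2]<\infty$. Under PLCFS with $\lambda=(1+\varepsilon)\lambda^*$, as $\varepsilon\downarrow0$,*
$$q=\Theta\big(e^{-c_\beta/\sqrt\varepsilon}\big),\qquad c_\beta=\frac{\pi\ln(1/\rho^*)}{\sqrt{1-\rho^*}}.$$

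The proof starts from a replacement for the usual busy period equation. The unknown function now appears inside its own argument.

**Lemma 5.4.** *Under proportional overhead, for every $\lambda$ there is $\eta:[0,\infty)\to[0,\infty)$ with $\widetilde B(\theta)=\widetilde S(\eta(\theta))$ and*
$$\eta(\theta)=\theta+\lambda\Big(1-\widetilde S\big(\eta(\theta+\beta\eta(\theta))\big)\Big).\tag{8}$$

*Proof.* Take $V\stackrel d=B$, and let $H(s)$ be the residence time given $S=s$. At own time $u$ the job still owes $s+\beta Y(u)-u$ units of work, counting resumes due to marks already received. So $R$ is the first time that $u-\beta Y(u)$ reaches $s$.

By the strong Markov property, $H(s+s')$ is distributed as an independent sum of $H(s)$ and $H(s')$. Hence $H(s)$ has transform $e^{-s\eta(\theta)}$ for some $\eta$. It is finite because $\mathbb P(H(s)=s)=e^{-\lambda s}$. Lemma 3.4 gives $\widetilde B=\widetilde S\circ\eta$.

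The Markov property at own time $s$ gives $H(s)\stackrel d=s+Y(s)+H'(\beta Y(s))$, with $H'$ an independent copy. Taking transforms gives (8). ∎

*Proof of Theorem 5.3.* Constants below are uniform over small $\varepsilon$.

*Step 1: a linear recursion.* Since $q=1-\widetilde S(\eta(0))>0$, we have $\eta(0)>0$. Define
$$\theta_0=0,\qquad\eta_j=\eta(\theta_j),\qquad\theta_{j+1}=\theta_j+\beta\eta_j.$$
By (8), $\theta_j\le\eta_j\le\theta_j+\lambda$. So $\theta_j$ increases to infinity, and
$$\theta_{j+1}+\lambda\le(1+\beta)(\theta_j+\lambda).\tag{9}$$

Let $\chi(x)=\lambda\mathbb E[e^{-xS}-1+xS]$. It is increasing, and $0\le\chi(x)\le K\min\{x,x^2\}$. Equation (8) says $\eta_{j-1}=\theta_{j-1}+\sigma\eta_j-\chi(\eta_j)$, or
$$\sigma\theta_{j+1}-(1+\sigma)\theta_j+(1+\beta)\theta_{j-1}=\beta\chi(\eta_j)\qquad(j\ge1).\tag{10}$$
For $\sigma$ slightly above $\sigma^*$, the characteristic roots are $\mu e^{\pm i\omega}$ with $\omega>0$, where
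$$\mu=\sqrt{\frac{1+\beta}{\sigma}},\qquad\cos\omega=\frac{1+\sigma}{2\sqrt{\sigma(1+\beta)}}.$$
Put $\mu_*=1/\rho^*>1+\beta$. Then $\mu=\mu_*/\sqrt{1+\varepsilon}$ and $\omega^2=(1-\rho^*)\varepsilon+O(\varepsilon^2)$. Therefore
$$\frac{\pi\ln\mu}{\omega}=\frac{c_\beta}{\sqrt\varepsilon}+o(1).\tag{11}$$

*Step 2: the forcing term is concentrated near one index.* At rate $\lambda^*$, as $\theta\downarrow0$,
$$1+\frac{\beta\eta(\theta)}{\theta}\to1+\frac{\beta\mathbb E[B]}{\mathbb E[S]}=1+\frac{\beta y^*}{\sigma^*}=\mu_*.$$
By Lemma 3.2, $\eta$ is nondecreasing in $\lambda$. So there is a fixed $\delta>0$ such that $\theta_{j+1}\ge\mu_*^{3/4}\theta_j$ whenever $\theta_j\le\delta$.

Let $n$ be the first index with $\theta_n>\delta$. Together with (9), we get
$$\theta_j\le K\mu_*^{-3(n-j)/4}\quad(j\le n),\qquad\theta_j\le K(1+\beta)^{j-n}\quad(j\ge n).$$
Set
$$x_j=\theta_j\mu^{n-j},\qquad w_j=\frac{\beta}{\sigma\mu}\,\chi(\eta_j)\,\mu^{n-j}.$$
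Use $\eta_j\le\theta_{j+1}/\beta$, with the quadratic bound on $\chi$ for $j<n$ and the linear bound for $j\ge n$. This gives $0\le w_j\le K\gamma^{|j-n|}$ for a fixed $\gamma<1$. Also $w_n$ is bounded away from zero because $\eta_n>\delta$, and $\sum_jx_j<\infty$.

*Step 3: half an oscillation.* Equation (10) becomes
$$x_{j+1}-2x_j\cos\omega+x_{j-1}=w_j.$$
Multiply by $e^{i(j-k)\omega}$ and sum over $j>k$. The left side telescopes. By Step 2, uniformly over $0\le k<n$,
$$e^{i\omega}x_k-x_{k+1}=\sum_{j>k}w_je^{i(j-k)\omega}=a_k\,e^{i(n-k)\omega}\,(1+O(\omega)),\tag{12}$$
where $a_k=\sum_{j>k}w_j=\Theta(1)$.

At $k=0$ the left side is $-x_1$. So $x_1=\Theta(1)$, and $n\omega$ is within $O(\omega)$ of an odd multiple of $\pi$.

For every $k$, the left side of (12) has nonnegative imaginary part. If $n\omega\ge3\pi/2$, some $(n-k)\omega$ would be within $\omega$ of $3\pi/2$, making that imaginary part negative. Hence $n=\pi/\omega+O(1)$.

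It follows that $\theta_1=x_1\mu^{1-n}=\Theta(\mu^{-\pi/\omega})$. Finally, $q=1-\widetilde S(\theta_1/\beta)=\Theta(\theta_1)$, and (11) completes the proof. ∎

## 6 Extension to Bounded Overhead

Real resume costs eventually saturate, for instance once a cache is entirely cold. Theorem 3.1 says that bounded $f$ lets utilization approach 1. We now show that the proportional model still governs capacity when the bound is large.

**Theorem 6.1.** *Let $C=D=0$, $\beta>0$, and $\mathbb E[S^2]<\infty$. Let $\lambda^*$ be the PLCFS capacity for $f(x)=\beta x$, and let $\lambda_\ell^*$ be the capacity for $f(x)=\beta(x\wedge\ell)$. As $\ell\to\infty$,*
$$\frac{\lambda_\ell^*}{\lambda^*}=1+\frac{c_\beta^2}{\ln^2\ell}+O\Big(\frac1{\ln^3\ell}\Big).$$

By Lemma 3.2, the capped queue has utilization at most $\rho^*$ at rate $\lambda^*$. Its whole climb from $\rho^*$ to $1$ thus takes place in a window of relative width $O(1/\ln^2\ell)$.

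*Proof.* Let $\lambda=(1+\varepsilon)\lambda^*$ with $\varepsilon$ small. The symbols $B$, $y_\ell$, $q$, and $\theta_k$ refer to the uncapped queue, and $B'$ is the capped busy period. The two queues agree up to time $\ell$, so $B'\wedge\ell\stackrel d=B\wedge\ell$.

*Instability when $\ell q$ is large.* Suppose the capped queue is stable. A job has $\sigma$ chains on average. The first resume of each has mean at least $\beta\mathbb E[B\wedge\ell]\ge\beta\ell q$. Utilization is below 1, so $\lambda\sigma\beta\ell q<1$.

*A sufficient condition for stability.* Suppose $\sigma+\beta y_\ell<1$. Take the capped marked job with $V\stackrel d=B'\wedge t$. Its $f$ has asymptotic slope zero, so $\mathbb E[R]<\infty$ by Lemma 3.5(a). Subadditivity of $f$ gives
$$R\le S+\beta\sum_{i\le A}(V_i\wedge\ell).$$
By Wald's identity, $\lambda\mathbb E[R]\le r:=\sigma/(1-\beta y_\ell)<1$. Lemma 3.4 and (2) give $v\le(1+v)r$. Letting $t\to\infty$ shows $\lambda\mathbb E[B']\le r/(1-r)$, so the capped queue is stable.

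*Stability when $\ell q$ is small.* For $\theta>0$, concavity gives
$$x\wedge\ell\le\ell\,\frac{1-e^{-\theta x}}{1-e^{-\theta\ell}}\le(1+\theta\ell)\,\frac{1-e^{-\theta x}}{\theta}.$$
Also $\lambda(1-\widetilde B(\theta))\le\sigma\eta(\theta)$. Taking $\theta=\theta_k$, we obtain
$$\sigma+\beta y_\ell\le(1+\theta_k\ell)\,\sigma\,\frac{\theta_{k+1}}{\theta_k}=(1+\theta_k\ell)\,\sigma\mu\,\frac{x_{k+1}}{x_k}.\tag{13}$$

For fixed $k$ and $\varepsilon\downarrow0$, the real part of (12) gives $x_k=a_0+\dots+a_{k-1}+o(1)$. Hence $\theta_k=O(q)$, and $x_{k+1}/x_k\le1+K/k+o(1)$ with $K$ independent of $k$. Moreover, $\sigma\mu\to(1+\beta)\rho^*<1$. Fix $k$ large. Then (13) is below 1 whenever $\varepsilon$ and $\ell q$ are small enough.

Finally, take $\varepsilon=c_\beta^2/(\ln\ell\pm M)^2$ for a large constant $M$. Theorem 5.3 gives $\ell q=\Theta(e^{\mp M})$. The capped queue is stable for the plus sign and unstable for the minus sign, which proves the claim. ∎

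## 7 Conclusion

When resume overhead grows linearly with time away, spare server time is a poor guide to how close PLCFS is to instability. The utilization at capacity depends only on the asymptotic slope of the overhead. Given enough moments, the tail exponent depends only on that slope and the current utilization.

Several questions remain. We have explicit stability regions only for proportional overhead, and for SRPT we have only the sufficient condition of Theorem 3.1(c). For unbounded sublinear $f$, utilization does approach 1, but we have not determined how response time scales. It would also be useful to know which policies minimize response time when long absences are costly.

## Appendix A: Proof of the Policy Comparison

*Proof of Lemma 3.2.* We build both systems on one tree of potential jobs.

Each job has a size, a label, and a rate-$\lambda$ Poisson process on its original work. Each point $u$ of this process has potential links $(u,1),(u,2),\dots$. Each link has its own $C$ and $D$, and separate Poisson processes for its pause and its resume. Every point of any of these processes is a child job, equipped independently in the same way.

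Each system reads arrivals from the process belonging to the server's current *activity*, which is a job's original work, a pause, or a resume. The list-policy system keeps each point with probability $\lambda'/\lambda$. Each system only reads unread parts of independent Poisson processes, so each has the correct law.

Suppose the PLCFS busy period is finite. We claim that every activity begun in the other system is also performed by PLCFS, with at least the same total length. We use induction on the order in which activities begin.

- *Original work.* The root is common to both systems. Any other job arrived during an activity begun earlier. So it also arrives under PLCFS, which serves it in full.
- *Pause $(u,1)$.* PLCFS preempts at every arrival during original work, including $u$.
- *Pause $(u,j+1)$.* Resume $(u,j)$ contained an arrival. It is at least as long under PLCFS, so it fails there too.
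- *Resume $(u,j)$.* PLCFS performs the pause of this link, and hence its resume. It remains to compare the two absences.

Call a job an *opener* of link $(u,j)$ if it arrived during pause $(u,j)$, if it arrived during resume $(u,j-1)$, or if $j=1$ and it is $u$. Under PLCFS, the absence consists of all activities of the openers and their descendants.

In the other system, the paused job headed the list before any opener arrived, and the list is never reordered. So its absence contains only activities of openers and their descendants. By induction, this absence is no longer than under PLCFS. Since $f_0\le f$ and $f$ is nondecreasing, the resume is no longer either.

This proves the claim. Summing over activities proves the lemma. ∎

## Appendix B: Proof of the Overhead Chain Bounds

*Proof of Lemma 3.5.* Choose $\delta_0>0$ with $\gamma=(\beta+\delta_0)\bar v<1$. Within one chain, let $E_j$ be the event that link $j$ occurs, and let $U_j$ be the length of its resume. By (1), $\mathbb E[U_1]\le K(1+\mathbb E[V])$.

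Condition on the history up to the start of resume $j$, with $U_j=u$. The next link occurs with probability at most $1-e^{-\bar\lambda u}$. The marks arriving during this resume and the next pause, if there is one, have mean total at most $\bar v(u+\mathbb E[C])$. So there is a constant $K_0$ such that, for any $a\ge1$,
$$\mathbb E[(U_{j+1}+a)\mathbf 1_{E_{j+1}}\mid\text{history}]\le\gamma u+K_0+a(1-e^{-\bar\lambda u}).$$

Take $u_0=(K_0+1)/(1-\gamma)$ and $a=(K_0+1)e^{\bar\lambda u_0}$. Checking $u\le u_0$ and $u\ge u_0$ separately shows that the right side is at most $u+a-1$. Its ratio to $u+a$ is continuous and tends to $\gamma$, so the ratio is bounded by some $\gamma_1<1$. Therefore
$$\mathbb E[(U_j+a)\mathbf 1_{E_j}]\le K(1+\mathbb E[V])\,\gamma_1^j.\tag{14}$$

*Proof of (a).* By (14), a chain is finite almost surely, and its mean total overhead is at most $K(1+\mathbb E[V])$. A job's chains are i.i.d. and independent of their number, which is Poisson$(\lambda S)$ given $S$. Hence
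$$\mathbb E[R]\le\mathbb E[S]\big(1+K(\lambda+v)\big).$$

For the remaining parts, $\lambda$ is bounded away from zero, so $\mathbb E[V]$ is bounded. By (14), the number of links per chain then has a uniform geometric tail. Thus $L$ is stochastically at most a fixed variable $\bar L$, a sum of Poisson$(\bar\lambda S)$ many i.i.d. terms with geometric tails. It has finite mean. By Minkowski's inequality, it has a finite moment of order $\kappa$ whenever $S$ does.

Write $\xi_j=C_j+D_j+K_\delta$. The event $\{L\ge j\}$ is independent of $\xi_j$.

*Proof of (b).* By (4), for every $\delta>0$ and every $J$,
$$|W|\le\Big(S+\sum_{j\le J}\xi_j\Big)+\Big(\delta Y+\sum_{j>J}\xi_j\mathbf 1_{\{L\ge j\}}\Big).$$
The first bracket has a fixed integrable law. The second has mean at most $\delta K+\mathbb E[\xi_1]\,\mathbb E[(\bar L-J)^+]$. This is uniformly small if we choose $\delta$ small and then $J$ large. So the variables $W^{(n)}$ are uniformly integrable.

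The marked arrival processes can be coupled to agree on any fixed interval with probability tending to 1. The limiting job has $R<\infty$ almost surely. Hence $W^{(n)}\to W$ in total variation, and the means converge.

*Proof of (c).* By Minkowski's and Markov's inequalities,
$$\|W_\delta\|_p\le\|S\|_p+\|\xi_1\|_p\sum_{j\ge1}\mathbb P(\bar L\ge j)^{1/p}\le K+K\sum_{j\ge1}j^{-\kappa/p}<\infty.$$
∎
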